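# **Identification of *DFA*: data-dependent merging is nearly optimal, data-independent merging is not**

Claude

*Autonomous unpublished manuscript*

## **Abstract.**

De la Higuera, Oncina and Vidal showed that a state merging algorithm which lets the data choose its merges can lose its polynomial characteristic sets. They suggested that such algorithms might still do better, especially on non-uniform data. We prove that they do.

Consider almost any *DFA*, and any source under which neither a letter nor the end of the string is ever very unlikely. One data-dependent order identifies the target from a sample within a polylogarithmic factor of what *any* learner needs. That sample is even a characteristic set. For every target and a wide class of sources, another such order is within a polynomial factor of the best characteristic set. In contrast, every data-independent order loses an exponential factor on a simple counter, and an arbitrarily large polynomial factor on almost all *DFA* over 20 or more letters. Finally, on arbitrary data it is NP-hard to find a successful order, even when the target is given.

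**Keywords:** *DFA*, grammatical inference, state merging, characteristic sets, sample complexity.

## **Introduction**

Deterministic finite automata (*DFA*) are usually inferred from labelled strings by merging states [TB73, OG92]. De la Higuera, Oncina and Vidal [HOV96] described these methods as one algorithm, *DFAinfer*(φ), whose parameter φ chooses the next merge to try. They proved that every data-independent φ has polynomial characteristic sets in the sense of Gold [G78], and that their data-dependent φ does not. Their experiments, on uniform data, were inconclusive, and they pointed to other distributions as the place to look for an advantage.

Practice has since favoured data-dependent orders. Evidence-driven merging was a winner of the Abbadingo competition [LPP98], and it came out ahead of *RPNI* in a recent benchmark [SH23]. Theory has supplied conditions under which an order has polynomial characteristic sets [GLV12]. We know of no proof that a data-dependent order needs fewer random examples than every fixed order, or that any order is close to optimal.

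The closest positive results concern other models. Clark and Thollard [CT04] learn probabilistic deterministic automata by always treating the candidate state with the most data. We borrow this rule, and the idea behind Lemmas 1(1) and 2. Their bounds are polynomial in a distinguishability parameter, and their source must itself be a deterministic automaton. Freund *et al.* [F97] learn randomly labelled automata from walks on which every label is seen. Like [TB73], they recognise a state by its labels on all short suffixes, and we use that idea too. Random automata with one label per word are treated in [C26]. Our question is how close a merging order can come to the best possible sample size, for each target and each source.

Section 2 defines two data-dependent orders. The main observation is that, at every stage, some undefined transition already receives a fixed fraction of all the examples that will ever use it. Section 3 deduces that, for almost all targets, little more than a structurally complete sample [DMV94] suffices. Section 4 treats arbitrary targets. Section 5 shows that no data-independent order has either guarantee. Section 6 shows that some assumption on the data is necessary.

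## 1) Definitions

The alphabet Σ has $k\ge2$ letters, and λ is the empty string. The target $M$ is a complete minimal *DFA* with $n\ge2$ states and initial state $q_0$. We write $q\cdot w$ for the state reached from $q$ by $w$. A *transition* is a pair $e=(q,x)$, and its *head* is $q\cdot x$.

A word *separates* two states if it leads exactly one of them to a final state. The *depth* of $M$ is the least $d$ such that any two states are separated by a word of length at most $d$. A *part* of $M$ is an automaton formed by some of its states and transitions, in which every state is reachable from $q_0$.

A *sample* is a list of strings labelled by $M$, with repetitions kept. Let $A$ be an incomplete automaton, and read an example in $A$ as far as possible. Its *residue* is the pair $(q,w)$ formed by the state reached and the unread suffix. If $w=\lambda$, the example is *read*. If $w=xw'$, it *waits* at $(q,x)$ with *tail* $w'$. The automaton is *consistent* if no two examples with opposite labels have the same residue. This is the usual test after folding.

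The algorithm of [HOV96] can be written as follows.

```
Algorithm DFAinfer(φ)
A ← the single state q0
While some example is not read by A do
    <q,x,q'> ← φ(A)    {(q,x) undefined, q' not yet refused for it}
    If A with (q,x) sent to q' is consistent
        then send (q,x) to q'
        else refuse q' for (q,x);
             if every state of A is now refused for (q,x)
                 then send (q,x) to a new state
Label each state by the examples that end in it
```

The function φ is *data-independent* if it looks only at $A$ and at the refusals. A run *identifies* $M$ if its output recognises the same language. A sample is *characteristic* if the algorithm identifies $M$ from every sample containing it.

A *mistake* is the acceptance of a proposal that is wrong in $M$. We use four facts.

- **(F1)** Every part of $M$ is consistent. So until the first mistake no correct proposal is refused, and $A$ is a part of $M$.
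- **(F2)** Suppose an example waits at $(q,x)$ with tail $w$. Suppose another is $vw$, where $v$ leads to $q'$ in $A$. If their labels differ, $q'$ is refused.
- **(F3)** If no example waits at $(q,x)$, any proposal for it is accepted, since no residue changes.
- **(F4)** A run that identifies $M$ makes no mistake. Indeed a mistake permanently sends two inequivalent strings to the same state.

A *source* is a distribution $D$ on Σ\*, from which the examples are drawn independently. For a prefix $u$ of positive probability, put $D(w\mid u)=D(uw)/D(u\Sigma^*)$. Throughout, $\ell$ is a number such that
$$\sum_w (|w|+1)\,D(w\mid u)\le \ell\quad\text{for all such }u.$$
A source is *memoryless* if each letter, and the end of the string, has a fixed probability of coming next.

Let $\pi(e)$ be the probability that a string uses the transition $e$, and $\pi(q)$ the probability that it visits $q$. Put $\pi=\min_e\pi(e)$. The *error* of an automaton is the probability that it disagrees with $M$.

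We use Chernoff's bound in one form: a binomial variable of mean $s$ is below $s/2$ with probability at most $e^{-s/8}$. The parameters δ and ε lie in $(0,1)$.

## 2) Two data driven algorithms

The *load* of an undefined transition is the number of examples waiting at it. Its *level* is the largest $j$ such that every word of length less than $j$ is the tail of one of them.

- $\varphi_{load}$ chooses an undefined transition of greatest load.
- $\varphi_{level}$ chooses an undefined transition of greatest level.

Both break ties by a fixed rule and propose the first state not yet refused. Refusals change neither loads nor levels, so a chosen transition is settled before the next is chosen. Both functions run in polynomial time and use no knowledge of the source or the target.

### Example 1

Let $M$ count the $a$'s minus the $b$'s modulo 3, and accept at 0. Take
$$S^+=\{\lambda,ab,ba,bbb\},\qquad S^-=\{a,b,bb,bba,bbab\}.$$

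The breadth-first order creates states for $a$ and $b$. It then treats the transition reached by $aa$. No example waits there, so this transition is wrongly sent to $q_0$.

The function $\varphi_{load}$ starts with $(q_0,b)$, of load 6, and creates $q_1$. It goes on to $(q_1,b)$, of load 4, and creates $q_2$. For $(q_0,a)$ it refuses $q_0$ and $q_1$, and accepts $q_2$. The three remaining transitions are also settled correctly.

To analyse both functions we use the *ideal run* on a sample of $N$ examples. Start from the part $A_0=\{q_0\}$. For $t=1,\dots,kn$, let $e_t$ be the transition that $\varphi_{load}$ chooses in $A_{t-1}$. Obtain $A_t$ by adding $e_t$ with its true head. Until it halts or makes a mistake, *DFAinfer*($\varphi_{load}$) follows the ideal run.

The *batch* $B(e_t)$ consists of the examples waiting at $e_t$ in $A_{t-1}$, with their tails. For $q\ne q_0$, $B(q)$ is the batch of the transition that creates $q$. The batch $B(q_0)$ is the whole sample, each example being its own tail.

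**Lemma 1**

1. At most $kn\,|B(e_t)|$ examples are not read by $A_{t-1}$.
2. Let the *history* at step $t$ record, for each example, the prefix read by $A_{t-1}$ and either the next letter or the fact that there is none. The history determines $e_1,\dots,e_t$ and the members of their batches. Given the history, the examples are independent, and an example waiting after the recorded prefix $ux$ has a tail of law $D(\cdot\mid ux)$.
3. Except with probability $kn\,e^{-N\pi/(8\ell)}$, every batch has at least $N\pi/(2\ell)$ members.

**Proof**

(1) Each unread example waits at one of at most $kn$ transitions, and $e_t$ has the greatest load.

(2) Any two samples that agree with the history have the same loads in $A_0,\dots,A_{t-1}$, so they give the same run up to the choice of $e_t$. A history is therefore exactly the event that each example begins with, or equals, a prescribed string. This is a product event.

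(3) Let $A\neq M$ be any part of $M$, and let $E$ be the set of undefined transitions leaving its states. Let $\omega(e)$ be the probability that a random string waits at $e$. A string that uses a transition of $E$ waits at one of them. Its number of uses of $E$ is at most one plus the length of its tail. Taking expectations,
$$\sum_{e\in E}\pi(e)\le \ell\sum_{e\in E}\omega(e).$$
Hence some $e\in E$ has $\omega(e)\ge\pi(e)/\ell\ge\pi/\ell$.

Adding such a transition repeatedly gives an order $f_1,\dots,f_{kn}$ that depends only on $M$ and $D$. Except with the stated probability, for every $i$ at least $N\pi/(2\ell)$ examples wait at $f_i$ in the part formed by $f_1,\dots,f_{i-1}$.

At step $t$ of the ideal run, let $f_i$ be the first transition of this order missing from $A_{t-1}$. All its predecessors are present, so those examples wait at $f_i$ in $A_{t-1}$ too. The load of $e_t$ is at least as large. •

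Let $A[T]$ be the automaton of the ideal run just before the first batch with fewer than $T$ members. If there is no such batch, let $A[T]=M$.

**Lemma 2**

Let $r\ge1$, $T\ge32r$ and $N\ge 2knT/\varepsilon$. Except with probability $e^{-r}$, every automaton that extends $A[T]$ and classifies the sample correctly has error at most ε.

**Proof**

Given a part $A$ and a set $F$ of states, call a string *covered* if $A$ reads it and it ends in $F$. There are at most $4^{kn}$ pairs $(A,F)$. If a pair leaves probability more than ε uncovered, then it leaves at least $knT$ examples uncovered, except with probability $e^{-\varepsilon N/8}\le e^{-8knr}$. The union bound over all pairs is at most $e^{-r}$.

Take $A=A[T]$, and let $F$ be the set of states in which the examples read by $A$ end. By Lemma 1(1), fewer than $knT$ examples are uncovered. So the uncovered probability is at most ε, and every covered string is classified correctly. •

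## 3) Optimality among all learners

**Theorem 1**

Let $M$ have depth at most $d$, where $d\ge1$. Suppose that $D(w\mid u)\ge\mu$ for all $u$ and all $w$ of length at most $d$. Put $r=\ln(4kn/(\mu\delta))$. Each of the following holds with probability at least $1-\delta$, for both $\varphi_{load}$ and $\varphi_{level}$.

1. If $N\ge \dfrac{8\ell r}{\mu\pi}$, the algorithm identifies $M$.
2. If $N\ge \dfrac{64knr}{\mu\varepsilon}$, its output has error at most ε.

For $\varphi_{level}$ the conclusions hold simultaneously for all samples containing the random one. In case 1 the random sample is thus characteristic.

**Proof**

Call a batch *full* if every word of length at most $d$ is among its tails. There are at most $1/\mu$ such words. By Lemma 1(2), the probability that some batch has at least $r/\mu$ members and is not full is at most
$$(kn+1)\,\mu^{-1}e^{-r}\le\delta/2.$$

In case 1 put $A^*=M$. By Lemma 1(3), all batches have at least $r/\mu$ members, except with probability $kn\,e^{-r}\le\delta/4$. In case 2 put $A^*=A[32r/\mu]$. The conclusion of Lemma 2 then holds, except with probability $\delta/4$. In both cases we may assume that $B(q_0)$ and all batches used to build $A^*$ are full.

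Consider a run in which each chosen transition has level greater than $d$. For every present state $q$ and every $w$ of length at most $d$, there is then an example $vw$ with $v$ leading to $q$. Such examples come from the transition that created $q$, or from $B(q_0)$. A wrong candidate is separated from the true head by one of these words, so (F2) refuses it. Such a run makes no mistake.

It follows at once that $\varphi_{load}$ builds $A^*$.

Now run $\varphi_{level}$ on any larger sample. Suppose its current automaton $A$ is a part of $M$ that does not contain $A^*$. Let $e_t$ be the first transition of the ideal run on the random sample that is missing from $A$. Then $A$ contains $A_{t-1}$, so the full batch $B(e_t)$ waits at $e_t$ in $A$. Hence the run has not halted, and the transition it chooses has level greater than $d$. By induction it reaches a part containing $A^*$ without a mistake.

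In case 1 this part is $M$, and the tails λ label every state. In case 2, Lemma 2 applies. •

The source in Theorem 1 need not be finite-state, and it may depend on the target. The factor $1/\pi$ cannot be avoided by any method.

**Proposition 1**

Suppose that an algorithm, of any kind and any running time, is given $N$ examples from $D$. Suppose it succeeds with probability at least $2/3$ on $M$, and on each target that differs from $M$ in one transition. Then $N\ge1/(3\pi)$.

**Proof**

Take $e=(q,x)$ with $\pi(e)=\pi$. Form $M'$ by changing its head $p$ to another state $p'$.

Let $w$ be a shortest word separating $p$ and $p'$ in $M$. By induction on length, $M$ and $M'$ agree from every state on all words of length at most $|w|$. A shortest string $u$ leading to $q$ does not use $e$. So $M$ and $M'$ disagree on $uxw$.

The two targets label the sample identically unless an example uses $e$. Therefore $2/3+2/3\le1+N\pi$. •

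A *random automaton* on $n$ states has independent uniform heads and independent fair labels. The target is its minimal automaton. "Almost surely" means with probability tending to 1 as $n$ grows, with $k$ fixed. The small depth of random automata is classical (see [TB73, D12]). We include a proof of the form we need.

**Lemma 3**

Almost surely, any two inequivalent states of a random automaton are separated by a word of length at most $d=7+\lceil\log_k(6\log_2n)\rceil$. If $k\ge3$, almost surely no two states are equivalent.

**Proof**

Fix states $p\ne q$ and a word $v$ of length 6. Reveal one by one the $O(\log n)$ transitions used from $p$ or $q$ by words of length at most $d$. Start with those used by $v$, and always leave from a state already seen.

Call a transition *old* if its head has already been seen. Three old transitions occur with probability $O(n^{-3}\log^6n)$. So almost surely there are at most two, for every $(p,q,v)$. The other transitions form two trees, rooted at $p$ and $q$.

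Suppose the seven sets $\{p\cdot v',q\cdot v'\}$, for the prefixes $v'$ of $v$, are distinct and have two elements each. They then involve $h\ge5$ states. The word $v$ uses at most $(h-2)+2=h$ transitions, so at least $kh-h\ge5$ other transitions leave these states.

Each of these is old or starts a subtree, and the subtrees are disjoint. An old transition spoils at most two of them: one by being it or leaving its subtree, and one by entering its subtree. So one of them, say $(p\cdot v',x)$, starts a subtree that no old transition enters or leaves.

The states $p\cdot v'xz$ with $|z|=d-7$ are therefore distinct. Each differs from $q\cdot v'xz$, because every state of the subtree has only one revealed incoming transition. For $p$ and $q$ to agree on all these words, at least $k^{d-7}$ states must each have the same label as some other prescribed state. This has probability at most $2^{-k^{d-7}/2}\le n^{-3}$. Almost surely it happens for no $(p,q,v)$.

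If a shortest separating word were longer than $d$, its first six letters would form such a $v$. This proves the first claim.

For $k\ge3$, repeat the argument with $v=\lambda$. At least six transitions leave $p$ and $q$, so one is again unspoiled. •

**Corollary 1**

Fix $k\ge2$, $\eta>0$ and $s\ge0$. Consider the sources under which, after any prefix, each letter has probability at least η and the end has probability at least $\eta/\log^s n$.

Almost surely a random target has the following property for all these sources. With probability at least $1-1/n$, both algorithms identify it from $(\log n)^{O(1)}/\pi$ examples. They reach error ε from $n(\log n)^{O(1)}/\varepsilon$ examples. The first bound is optimal among all learners, in the sense of Proposition 1, up to its polylogarithmic factor.

**Proof**

Put $\theta=\eta/\log^s n$. Apply Theorem 1 with $\ell=1/\theta$, $\mu=\theta\eta^d$ and the $d$ of Lemma 3. •

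## 4) Arbitrary targets

For a deep target, μ is exponentially small and Theorem 1 is weak. We then compare with characteristic sets.

A sample *separates* states $p$ and $q$ if it contains examples $uw$ and $vw$ with opposite labels, where $u$ leads to $p$ and $v$ leads to $q$ in $M$. If the last transition of $u$ is $e$, the sample also *separates $e$ from $q$*.

**Definition 1** A sample is *weakly separating* if it separates every two states. It is *separating* if it separates every transition from every state other than its head, and every state is the end of some example.

The characteristic set built in [HOV96, Theorem 1] is weakly separating, whichever φ it is built for. A complete table in the manner of [G78] is separating, whichever access strings it uses. Definition 1 even allows different access strings for each pair.

A source is *$C$-regular* for $M$ if $D(w\mid u)\le C\,D(w\mid v)$ for all $w$, whenever $u$ and $v$ lead to the same state. Memoryless sources and random walks on $M$ are 1-regular. A hidden Markov model whose initial and transition probabilities are all at least η is $(1/\eta)$-regular.

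**Theorem 2**

Let $M$ be any target, let $D$ be $C$-regular for $M$, and put $r=\ln(8kn^2/\delta)$.

1. Suppose $m$ random examples are separating with probability at least $1/2$. Then *DFAinfer*($\varphi_{load}$) identifies $M$ from $N\ge64\,Ckn\ell r\,m$ examples, with probability at least $1-\delta$.
2. Suppose they are weakly separating with probability at least $1/2$. Then from $N\ge64\,Ckn\ell r\,m/\varepsilon$ examples its error is at most ε, with probability at least $1-\delta$.

**Proof**

Let $\nu_q(w)$ be the infimum of $D(w\mid u)$ over the prefixes $u$ leading to $q$. Then $\sum_w\nu_q(w)\le1$, and $\nu_q(w)\le D(w\mid u)\le C\nu_q(w)$ for these prefixes.

Fix a transition $e$ with head $p$, and a state $q\ne p$. Let Δ be the set of words separating $p$ and $q$. In case 1 put $\alpha=C\ell m\pi(e)$ and $\beta=C\ell m\pi(q)$. In case 2 put $\alpha=\beta=C\ell m$.

*What the hypothesis gives.* A string uses $e$ at most $\ell\pi(e)$ times on average. So the probability that it ends with a use of $e$ followed by $w$ is at most $C\ell\pi(e)\nu_p(w)$. The same bound holds for visits to a state.

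Two examples with opposite labels are different draws. Union bounds over neither, either or both of the two draws give
$$\sum_{w\in\Delta}\min\{1,\alpha\nu_p(w)\}\,\min\{1,\beta\nu_q(w)\}\ \ge\ \tfrac12. \tag{1}$$
In particular $\alpha,\beta\ge1/2$.

*Large batches refuse the wrong state.* Call $(e,q)$ *bad* if all the following hold in the ideal run:

- $q$ is present when $e$ is chosen;
- $|B(e)|\ge32\alpha r$ and $|B(q)|\ge32\beta r$;
- the two batches have no common tail in Δ.

We claim that this has probability at most $5e^{-r}$.

An example may belong to both batches. So mark each example *left* or *right* by an independent fair coin, which the run does not see. If the batches are as large as stated, then except with probability $2e^{-r}$, $B(q)$ has at least $8\beta r$ left members and $B(e)$ has at least $8\alpha r$ right members.

Condition on the coins and on the history when $q$ is created. Reveal the left tails of $B(q)$ one by one. Let $W$ be the set of words of Δ seen so far, and put
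$$c(W)=\sum_{w\in W}\min\{1,\alpha\nu_p(w)\}.$$
Each tail increases $c(W)$ by some $g\in[0,1]$. While $c(W)<1/4$, Lemma 1(2) and (1) give
$$\mathbb E\,g\ \ge\sum_{w\in\Delta\setminus W}\nu_q(w)\min\{1,\alpha\nu_p(w)\}\ \ge\ \frac{1/2-c(W)}{\beta}\ \ge\ \frac1{4\beta}.$$
Since $e^{-g}\le1-g/2$, each tail multiplies $\mathbb E\big[e^{-c(W)}\mathbf 1_{c(W)<1/4}\big]$ by at most $e^{-1/(8\beta)}$. After $8\beta r$ tails we have $c(W)\ge1/4$, except with probability $e^{1/4}e^{-r}$. Then $\nu_p(W)\ge1/(4\alpha)$.

Now condition on the history when $e$ is chosen, and on all the left examples in full. This fixes $W$. The right tails of $B(e)$ remain independent, and each lies in $W$ with probability at least $1/(4\alpha)$. All of them miss $W$ with probability at most $e^{-2r}$. Adding the failure probabilities proves the claim.

*Case 1.* Except with probability $e^{-r}$, at least $N\pi(e)/2\ge32kn\alpha r$ examples use $e$. None of them is read before $e$ is added. So Lemma 1(1) gives $|B(e)|\ge32\alpha r$. In the same way $|B(q)|\ge32\beta r$.

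Splitting the sample into blocks of $m$ examples shows that every state ends an example, except with probability $e^{-r}$. If these events hold and no pair is bad, then (F2) refuses every wrong proposal and the algorithm returns $M$. The total failure probability is at most $(5kn^2+kn+n+1)e^{-r}\le\delta$.

*Case 2.* If no pair is bad, the algorithm builds $A[T]$ for $T=32C\ell mr$. Lemma 2 completes the proof. •

## 5) Data-independent algorithms

For a data-independent φ, the proposals of a run without mistakes depend only on the target. By (F3) and (F4), identification requires an example to wait at each transition that creates a state in this run. We show that this can be very unlikely.

Let $M_n$ count the $a$'s minus the $b$'s modulo $n$, and accept at 0. Let $D_a$ be the memoryless source giving probability $1-2/n$ to $a$, and $1/n$ each to $b$ and to the end. Let $D_b$ be obtained by exchanging the letters.

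**Theorem 3**

Let $n\ge4$. Under both $D_a$ and $D_b$, *DFAinfer*($\varphi_{load}$) identifies $M_n$ from $O(n^4\log^2n)$ examples with probability at least $1-1/n$.

For every data-independent φ, even one designed for $M_n$, one of the two sources forces at least $\frac12(n-2)^{(n-1)/2}$ examples for identification with probability $1/2$.

**Proof**

The strings $a^ia^j$ and $a^ixa^j$, with $0\le i,j<n$ and $x\in\{a,b\}$, form a separating sample. Under $D_a$ each has probability at least $(1-2/n)^{2n}n^{-2}\ge1/(256n^2)$. Theorem 2 therefore applies with $m=O(n^2\log n)$, $C=1$ and $\ell=n$. The case of $D_b$ is symmetric.

In a run without mistakes, until the last state is created, the present states form an interval $\{-j,\dots,i\}$ that does not close the cycle. Each creation extends one end. So some state is created at an integer position $h$ with $|h|\ge(n-1)/2$. By symmetry suppose $h<0$, and use $D_a$.

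An example waiting at the creating transition has a prefix with $|h|$ more $b$'s than $a$'s. By the gambler's ruin bound, this has probability at most $(n-2)^{-|h|}$. A union bound over the examples gives the result. •

The failure is not confined to special targets. We use two known facts about a random automaton on two letters. Almost surely at least $3n/4$ states are reachable from $q_0$ [Gr73]. Almost surely all of them are within distance $c_0\ln n$ of $q_0$, for an absolute constant $c_0$ [ABP20].

**Theorem 4**

Fix $k\ge20$ and $c>0$. There is an $\eta>0$ with the following property. For every data-independent φ there are memoryless sources $D_n$, with all probabilities at least η, and sizes $N_n$ polynomial in $n$, such that almost surely over a random target and its sample:

- $\varphi_{load}$ and $\varphi_{level}$ identify the target from $N_n$ examples;
- φ does not identify it from $n^cN_n$ examples.

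**Proof**

Put $s=\lfloor n^{0.45}\rfloor$. Refuse all proposals of φ until it has created $s$ states. Their access strings $u_0=\lambda,u_1,\dots,u_s$ do not depend on the target. One of them, $u$, has length at least $\log_ks-1$. Let $a$ and $b$ be the two letters that occur least often in $u$.

For $\eta\le1/(4k)$, let $D_n$ give probability η to each other letter. It divides the rest equally between $a$, $b$ and the end.

*Lower bound for φ.* Except with probability $O(s^2/n)$, the strings in $\{u_i\}\cup\{u_ix:x\in\Sigma\}$ lead to distinct states. These are almost surely inequivalent, by Lemma 3. A successful run must then begin with exactly the refusals above. So some example must begin with $u$. Each example does so with probability at most
$$\eta^{(1-2/k)|u|}\le n^{-\tau\ln(1/\eta)+o(1)},\qquad \tau=\frac{0.45\,(1-2/k)}{\ln k}.$$

*Upper bound.* Let $R$ be the set of states reachable by words over $\{a,b\}$. Condition on $R$ and on its $a$- and $b$-transitions, and assume the two facts above. All other transitions remain independent and uniform.

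Call a state *remote* if it is outside $R$ and receives no transition from $R$. Put $g=\frac34(k-2)-\ln k$ and $j=\lceil1.1\ln n/g\rceil$. The expected number of simple paths with $j$ transitions, all of whose states are remote, is at most
$$n^{j+1}(k/n)^j\,e^{-\frac34(k-2)(j+1)}\le n\,e^{-gj}\le n^{-0.1}.$$
On a shortest path from $R$, every state after the first two is remote. So almost surely every reachable state is within $j+1$ steps of $R$. Hence $\pi\ge4^{-c_0\ln n}\eta^{j+2}$. By Corollary 1 we may take
$$N_n=n^{\sigma\ln(1/\eta)+c_0\ln4+o(1)},\qquad\sigma=1.1/g.$$

For $k\ge20$ we have $g/\ln k\ge3.5$. So $\tau g\ge0.45\cdot0.9\cdot3.5>1.1$, that is, $\tau>\sigma$. It remains to choose η with $(\tau-\sigma)\ln(1/\eta)>c+c_0\ln4$. •

## 6) Arbitrary data

Can an efficient φ compete with the best order on every sample? It is shown in [HOV96] that one particular data-dependent function can be misled by added examples. We now rule out all polynomial functions, unless P = NP. The classical hardness results [G78, PW93] concern finding the automaton. Here the automaton is given, and only the order is sought.

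Let $P$ be a prefix-closed set containing exactly one string for each state of $M$. A sample is *complete on $P$* if:

- it contains $P$;
- for all $u\in P\Sigma$ and $p\in P$ leading to different states, it contains two strings $uz$ and $pz$ with opposite labels.

Such a sample is separating. By (F2), it is characteristic for a data-independent function that treats the transitions of $P$ first.

**Theorem 5**

From a 3-CNF formula one can construct, in polynomial time, a target $M$ over $\{a,b\}$ and a sample $S$ such that:

1. if the formula is satisfiable, $S$ is complete on some $P$;
2. otherwise no run of *DFAinfer*, with any φ, identifies $M$ from examples taken from $S$.

**Proof**

Two occurrences of literals *conflict* if they are complementary. We may assume that some pair conflicts. The formula is satisfiable exactly when one occurrence can be chosen in each clause without conflict.

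*The target.* For each conflicting pair $v,w$, listed in a fixed order, and each clause $j$, create three *gadgets owned by $j$*. Each gadget has four *plain* states $i_v,i_w,o_v,o_w$. It also has two pairs of *twins*, $\{c_v,c_w\}$ and $\{y,y'\}$. The states $c_v$, over all gadgets involving $v$, are the *checkpoints* of $v$.

The letter $a$ runs through all plain states in one cycle, of length $H$. The cycle consists of these blocks:

- $q_0$, followed by a state $s_v$ for each occurrence $v$;
- $i_v,i_w,o_v,o_w$, for each gadget;
- for each clause $j$, a state $g_j$ followed by three states for each gadget it owns. The letter $b$ sends these three to that gadget's $i_v$, $i_w$ and $y$.

Inside a gadget the transitions are:

| state | $i_v$ | $i_w$ | $c_v$ | $c_w$ | $y$ | $y'$ |
|---|---|---|---|---|---|---|
| by $a$ | $i_w$ | $o_v$ | $o_v$ | $o_v$ | $o_w$ | $o_w$ |
| by $b$ | $c_v$ | $c_w$ | $y$ | $y'$ | $y'$ | $y$ |

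For each occurrence $v$, in clause $j$, list the gadgets involving $v$. The letter $b$ sends $s_v$ to the first $i_v$, each $o_v$ to the next $i_v$, and the last $o_v$ to $g_j$. If the list is empty it sends $s_v$ to $g_j$. It sends $q_0$ and each $g_j$ to $q_0$. The final states are $q_0$ and all states $y$.

The *route* $\rho_v$ goes from $q_0$ to $s_v$ by $a$'s. In each listed gadget it visits $i_v$ and $c_v$, and reaches $o_v$ by one or two $a$'s. It ends at $g_j$. A string is *late for $j$* if it begins with $\rho_va$ for some $v$ in clause $j$.

Put $Z=\{a^h,ba^h:1\le h\le H\}$. Two states with different $a$-successors are separated by some $a^h$. The only other pairs that are not twins are $i_w$ with a checkpoint of its gadget, and $o_v$ with $y$ or $y'$. These have different $ba$-successors. So $Z$ separates any two states that are not twins. Twins are separated by λ or $b$. Thus $M$ is minimal, and it is strongly connected.

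*The sample.* Let $U$ be the set of strings $\rho a^hz$, where ρ is a prefix of a route, $0\le h\le H$ and $|z|\le4$. Label all strings of
$$U\cdot\{\lambda,a,b\}\cdot(Z\cup\{\lambda,b,bb\}).$$
Delete those that end in the state $y'$ of a gadget and are not late for its owner. What remains is $S$.

*A satisfiable formula gives completeness.* Choose one occurrence per clause without conflict. No gadget lies on two chosen routes. Build $P$ as follows.

- Reach the first block by powers of $a$, and include all prefixes of the chosen routes.
- Continue each chosen route by $a$'s through the block of its clause.
- For each gadget, use $b$ and $bb$ from its owner's block to reach $y$ and $y'$. Reach $i_t$ and $c_t$ in the same way, for each unchosen $t\in\{v,w\}$.
- Reach $o_v$ from $c_v$ by $a$ if it is still missing, and then $o_w$ from $o_v$ if it is still missing.

Then $P$ is prefix-closed, has one string per state, and lies in both $U$ and $S$. Let $u\in P\Sigma$ and $p\in P$ lead to different states. There are three cases.

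- If the states are not twins, take a separating $z\in Z$. Both $uz$ and $pz$ end in plain states, so neither was deleted.
- If they are $y$ and $y'$, then $p$ is late for the owner. Take $z\in\{\lambda,b\}$ such that $pz$ ends in $y'$. Then $uz$ ends in $y$.
- If they are $c_v$ and $c_w$, then $u\in P$, because a checkpoint has only one incoming transition. At least one of $v,w$ is unchosen, so one of $u,p$ is late for the owner. Take $z\in\{b,bb\}$ sending that string to $y'$. The other goes to $y$.

In each case $uz$ and $pz$ belong to $S$ and have opposite labels.

*A successful run gives a satisfying choice.* Such a run makes no mistake and creates every state. At any moment, call an occurrence *open* if at most one of its checkpoints is absent. Call a clause open if one of its occurrences is.

We claim that, while clause $j$ is not open, no gadget Γ owned by $j$ can receive its second checkpoint.

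Otherwise, with $c_v$ present, the proposal $\langle i_w,b,c_v\rangle$ has been refused, or the same has happened with $v$ and $w$ exchanged. Let $A'$ be the automaton that was tested, and let $M'$ be $M$ with the same transition redirected. On any string, the runs of $M$ and $M'$ are at each position either equal or at twins of Γ. The next letter $a$ makes them equal.

The refusal gives two examples with opposite labels and the same residue in $A'$. They end in the same state of $M'$. So in $M$ they end in the states $y$ and $y'$ of Γ. The negative one therefore begins with $\rho_ta$, for some $t$ in clause $j$.

Since $t$ is not open, it has an absent checkpoint outside Γ. The run of $M'$ on $\rho_t$ visits this checkpoint, so $A'$ cannot read $\rho_t$. The common unread suffix thus contains an $a$. The two prefixes already read lead in $M$ to equal or twin states. Hence the two examples end in the same state of $M$, a contradiction. This proves the claim.

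Consider the first moment at which all clauses are open. Either it is the start of the run, or some clause was not open just before. In both cases there is a clause $j$ none of whose gadgets has both checkpoints.

Choose an open occurrence in each clause. Two conflicting choices would share three gadgets owned by $j$. Each choice lacks at most one checkpoint, so one of these gadgets would have both. Hence there is no conflict, and the formula is satisfiable. •

**Corollary 2**

Unless P = NP, no polynomial function φ succeeds on every sample that is complete on some $P$, even if it is given the target. Unless NP = RP, no polynomial φ satisfies Theorem 2(1) for all sources, with any sample size polynomial in $n$, $\ell$ and $m$.

**Proof**

For the first statement, run the algorithm on $S$ and test whether its output is equivalent to $M$. This decides satisfiability.

For the second, draw the examples uniformly from $S$. If the formula is satisfiable, $O(|S|\log|S|)$ draws contain all of $S$ with probability at least $1/2$, and are then separating. If it is not, no run succeeds. •

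## 7) Conclusions

The advantage expected in [HOV96] is real. On almost all targets a data-dependent order comes within a polylogarithmic factor of every learner, and it keeps Gold's guarantee under added examples. On every target, a data-dependent order is within a polynomial factor of the best characteristic set. No data-independent order has either property in general. On unrestricted data, no efficient order matches the best one unless P = NP.

Three limits remain. We have analysed load and level, not the scores of [HOV96] or [LPP98]. Theorem 1 needs short suffixes to be likely, so it does not cover long strings of one fixed length. Theorem 2 compares with separation by common suffixes, and we do not know whether its factor $kn$ can be reduced.

## Bibliography

- [ABP20] Addario-Berry L., Balle B. & Perarnau G. (2020). Diameter and stationary distribution of random r-out digraphs. *Electronic Journal of Combinatorics* **27**(3).
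- [C26] Cheng Y. (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
- [CT04] Clark A. & Thollard F. (2004). PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research* **5**, 473-497.
- [D12] David J. (2012). Average complexity of Moore's and Hopcroft's algorithms. *Theoretical Computer Science* **417**, 50-65.
- [DMV94] Dupont P., Miclet L. & Vidal E. (1994). What is the search space of the regular inference? *Proceedings of ICGI-94* (pp. 25-37). LNAI **862**, Springer-Verlag.
- [F97] Freund Y., Kearns M., Ron D., Rubinfeld R., Schapire R. & Sellie L. (1997). Efficient learning of typical finite automata from random walks. *Information and Computation* **138**, 23-48.
- [G78] Gold E.M. (1978). Complexity of automaton identification from given data. *Information and Control* **37**, 302-320.
- [GLV12] García P., López D. & Vázquez de Parga M. (2012). Polynomial characteristic sets for DFA identification. *Theoretical Computer Science* **448**, 41-46.
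- [Gr73] Grusho A.A. (1973). Limit distributions of certain characteristics of random automaton graphs. *Mathematical Notes* **14**, 633-637.
- [HOV96] de la Higuera C., Oncina J. & Vidal E. (1996). Identification of DFA: data-dependent versus data-independent algorithms. *Proceedings of ICGI-96*. LNAI **1147**, Springer-Verlag.
- [LPP98] Lang K., Pearlmutter B. & Price R. (1998). Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm. *Proceedings of ICGI-98* (pp. 1-12). LNAI **1433**, Springer-Verlag.
- [OG92] Oncina J. & García P. (1992). Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis* (pp. 49-61). World Scientific.
- [PW93] Pitt L. & Warmuth M. (1993). The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM* **40**, 95-142.
- [SH23] Soubki A. & Heinz J. (2023). Benchmarking state-merging algorithms for learning regular languages. *Proceedings of Machine Learning Research* **217**, 181-198.
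- [TB73] Trakhtenbrot B. & Barzdin Y. (1973). *Finite Automata: Behavior and Synthesis*. North-Holland, Amsterdam.
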